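\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}}
\newcommand{\ATLsc}{\ensuremath{\mathsf{ATL}^*_{sc}}}
\newcommand{\CTLs}{\ensuremath{\mathsf{CTL}^*}}
\newcommand{\LTL}{\ensuremath{\mathsf{LTL}}}
\newcommand{\Tower}{\textsf{Tower}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\Edg}{\mathsf{Edg}}
\newcommand{\calC}{\mathcal C}
\newcommand{\Dia}[1]{\langle\!\cdot #1\cdot\!\rangle}
\newcommand{\Rel}[1]{(\!|#1|\!)}
\newcommand{\X}{\mathbf X\,}
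\newcommand{\G}{\mathbf G\,}
\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\All}{\mathbf A}
\newcommand{\ctx}{\mathrm{ctx}}
\newcommand{\kept}{\mathrm{kept}}
\newcommand{\bag}{\mathrm{bag}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\bs}{\mathsf s}
\newcommand{\bt}{\mathsf t}

\title{\ATLsc{} with non-uniform partial observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under partial observation and synchronous perfect recall, model checking \ATL{} with strategy contexts (\ATLsc) is undecidable. It is known to be decidable when all agents have the same observation, and more generally when observations form a hierarchy that follows the nesting of the quantifiers. We prove that only some of the strategies in a formula need comparable observations. Our games are deterministic, or have only nondeterminism that all agents observe. We define a graph on the strategies quantified in a formula, and show that model checking is decidable when every connected set of strategies has a member that is both outermost and least informed. In particular, \emph{the whole logic is decidable on games with two agents, whatever they observe}. The condition is exact: for every nesting of strategy operators and every preorder on observations that violate it, model checking the corresponding formulas over the corresponding games is undecidable.
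\end{abstract}

\section{Introduction}

Games on graphs are the standard model for systems made of interacting components, and the logic \ATL~\cite{AHK02} expresses what a coalition of components can enforce in such a game. Its extension \ATLsc{} with strategy contexts~\cite{BDLM09,LM15} lets an agent keep its strategy while other strategies are being quantified. This is what is needed to express equilibria, or the behaviour of a server facing rational clients. With perfect observation, \ATLsc{} model checking is decidable.

Components seldom see the whole state of a system. With partial observation and perfect recall, it is already undecidable whether two agents can win together against a third one~\cite{PR79,PR90,DT11}. Laroussinie, Markey and Sangnier~\cite{LMS15} proved that \ATLsc{} model checking is decidable when observation is \emph{uniform}, that is, the same for all agents, and they asked how far this assumption can be weakened. Berthon, Maubert and Murano~\cite{BMM17} extended the result to \emph{hierarchical instances}, in which observations are totally ordered and inner quantifiers concern agents who see at least as much as those of outer quantifiers. The same condition yields decidability for Strategy Logic~\cite{BMMRV21}. Other decidable cases restrict the dynamics of the game: all moves are public~\cite{BLMR17} or, for logics without contexts, the agents are ordered by their information after each history~\cite{BMV18,BMM17}. For arbitrary observations, positive results concern particular solution concepts, such as Nash equilibria between two players~\cite{GPW18} and doomsday equilibria~\cite{CDFR14}.

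In this paper, we determine which comparisons between observations are really needed. The nesting of the strategy operators of a formula, which we call its \emph{scheme}, defines a \emph{link graph} on the quantified strategies. We say that an instance is \emph{locally hierarchical} if every connected set of strategies has a member that is both outermost and least informed. We work with the deterministic games of~\cite{LMS15,BMM17}, and also allow nondeterminism that every agent observes. Our results are the following.
\begin{itemize}
\item Model checking is decidable on locally hierarchical instances (Theorem~\ref{thm-dec}). This class strictly contains the uniform and the hierarchical instances of \ATLsc.
\item Every instance with only two agents is locally hierarchical. Hence for two agents, the uniformity assumption of~\cite{LMS15} can be removed altogether, with no restriction on the formula. The problem is \Tower-complete (Theorem~\ref{thm-two}).
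\item For every scheme and every preorder on observations that are not locally hierarchical, model checking is undecidable (Theorem~\ref{thm-undec}). This completes the classification by schemes and preorders, in the spirit of the classification of architectures for distributed synthesis~\cite{FS05}. In particular, the whole logic is decidable over the games respecting a given preorder if, and only if, there are at most two agents or the preorder forces uniformity.
\end{itemize}

The algorithm rests on the following observation. Once \emph{all} agents have a strategy in a deterministic game, these strategies interact along a single play. We can guess this play, with the truth values of the subformulas along it, and then treat the strategies separately. Guessing a play and checking each player against it is a familiar way of computing equilibria~\cite{CDFR14,GPW18}. Here the guess has to be made below arbitrarily many alternating quantifiers, so that it must be handled together with strategies that were fixed earlier. We do this by adapting the narrowing construction of Kupferman and Vardi~\cite{KV99,KV01}, which also underlies~\cite{BMM17,BMMRV21}, to trees that carry a marked play. The lower bound builds on the two-signal technique of~\cite{PR90}.

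\section{Definitions}

\subsection{Game structures with partial observation}

We fix a set $\AP$ of atomic propositions.

\begin{definition}
A \emph{concurrent game structure with partial observation} (CGSO) is a tuple $\calC=\langle Q,\ell,\Agt,M,\Edg,(\sim_a)_{a\in\Agt}\rangle$. Here $Q$, $\Agt$ and $M$ are finite non-empty sets of states, agents and moves, $\ell\colon Q\to2^{\AP}$ is a labeling, and each $\sim_a$ is an equivalence relation on $Q$. A set $D\subseteq Q$ is \emph{separated} if it is non-empty and $q\not\sim_a q'$ for all distinct $q,q'\in D$ and all $a\in\Agt$. The table $\Edg$ maps each pair in $Q\times M^{\Agt}$ to a separated set. The CGSO is \emph{deterministic} if all values of $\Edg$ are singletons.
\end{definition}

The games of~\cite{LMS15,BMM17} are the deterministic ones. Larger separated sets model an environment whose choices all agents can tell apart. An environment with hidden choices has to be counted as an agent.

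Given a preorder $\preceq$ on $\Agt$, we say that $\calC$ \emph{respects} $\preceq$ if $a\preceq b$ implies ${\sim_b}\subseteq{\sim_a}$, so that $b$ sees at least as much as $a$. We write $\preceq_\calC$ for the largest preorder respected by $\calC$. The game is \emph{uniform} if all relations $\sim_a$ are equal.

Two words of $Q^*$ are $\sim_a$-equivalent if they have the same length and are equivalent letter by letter. A \emph{strategy} for $a$ is a map $f\colon Q^*\to M$ that is constant on $\sim_a$-classes. Its argument is the sequence of states visited \emph{after} the current one. For $u\in Q^*$, the \emph{residual} $f^u\colon v\mapsto f(uv)$ is again a strategy for $a$. A \emph{context} $F=(f_a)_{a\in B}$ gives a strategy to each agent of a coalition $B\subseteq\Agt$, and $F^u=(f_a^u)_{a\in B}$. An \emph{outcome} of $F$ from $q_0$ is a sequence $q_0q_1\cdots$ such that, for all $n$, we have $q_{n+1}\in\Edg(q_n,m)$ for some $m\in M^{\Agt}$ with $m[a]=f_a(q_1\cdots q_n)$ for all $a\in B$. Every context has an outcome from every state. We write $F_{\setminus A}$ for $F$ without the strategies of the agents in $A$.

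\subsection{\ATL{} with strategy contexts}

\begin{definition}
The state formulas $\varphi$ and the path formulas $\psi$ of \ATLsc{} are given by
\[
\varphi::=P\mid\neg\varphi\mid\varphi\vee\varphi\mid\Dia{A}\psi\mid\Rel{A}\varphi,
\qquad
\psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\X\psi\mid\psi\U\psi,
\]
with $P\in\AP$ and $A\subseteq\Agt$. We call $\Dia A$ a \emph{quantifier} and $\Rel A$ a \emph{release}. Both are \emph{strategy operators}.
\end{definition}

State formulas are evaluated in a state $q$ under a context $F$. Atomic propositions and Boolean connectives have their usual meaning, and
\begin{align*}
q,F\models\Rel A\varphi &\quad\text{iff}\quad q,F_{\setminus A}\models\varphi,\\
q,F\models\Dia A\psi &\quad\text{iff}\quad\text{some context $F'$, obtained by adding strategies for $A$ to $F_{\setminus A}$,}\\
&\phantom{\quad\text{iff}\quad}\text{has all its outcomes from $q$ satisfying $\psi$ under $F'$.}
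\end{align*}
A path formula is evaluated on $q_0q_1\cdots$ under $F'$ as in \LTL, starting at position $0$, where a state formula $\varphi$ holds at position $n$ if $q_n,F'^{\,q_1\cdots q_n}\models\varphi$. We write $\calC,q\models\varphi$ when $\varphi$ holds in $q$ under the empty context. Deciding this relation is the \emph{model-checking problem}.

\begin{remark}
On deterministic games, this is the semantics of~\cite{LMS15}. There, a strategy $f$ reads whole histories, and formulas are evaluated after a history $\rho$. Only the map $u\mapsto f(\rho u)$ matters, and every strategy in our sense arises in this way. The operators of~\cite{LMS15} for complement coalitions are abbreviations once $\Agt$ is known.
\end{remark}

\subsection{From formulas to link graphs}

A \emph{scheme} is a finite forest whose nodes are labeled with strategy operators. We count a node among its own ancestors and descendants. The occurrences of strategy operators in a formula $\varphi$, ordered by nesting, form a scheme $S_\varphi$. We say that $\varphi$ \emph{conforms} to a scheme $S$ if some label-preserving map from $S_\varphi$ to $S$ sends roots to roots and preserves the parent relation. Thus a scheme prescribes how strategy operators may be nested, and leaves Boolean and temporal connectives unrestricted.

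A \emph{variable} of $S$ is a pair $x=(e,a)$, where $e$ is a node labeled $\Dia A$ and $a\in A$. It stands for the strategy chosen for $a$ at $e$. We call $e$ the node of $x$ and $a$ its agent, and we write $x\preceq y$ when the agents of $x$ and $y$ are so related. For a node $e$ labeled $\Dia A$ or $\Rel A$, we define two sets of variables, from the roots downwards:
\begin{itemize}
\item $\kept(e)$ is empty if $e$ is a root. If $e$ has parent $e'$, it consists of the variables in $\ctx(e')$ whose agent is not in $A$.
\item $\ctx(e)$ consists of $\kept(e)$ and of the variables whose node is $e$.
\end{itemize}
These sets contain at most one variable per agent. A node $e$ labeled $\Dia A$ is \emph{complete} if $\ctx(e)$ contains a variable for every agent, and \emph{incomplete} otherwise. It is \emph{idle} if it is complete and $A=\emptyset$. Its \emph{bag} is
\[
\bag(e)=\begin{cases}
\ctx(e)&\text{if $e$ is incomplete,}\\
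\kept(e)&\text{if $e$ is complete and not idle,}\\
\emptyset&\text{if $e$ is idle.}
\end{cases}
\]
Note that every bag misses at least one agent. The \emph{link graph} of $S$ has the variables as vertices, and two distinct variables are adjacent if they lie in a common bag. A set of variables is \emph{connected} if it is non-empty and induces a connected subgraph.

\begin{definition}\label{def-lh}
The pair $(S,\preceq)$ is \emph{locally hierarchical} if every connected set $X$ of variables has a \emph{least element}, that is, a variable $x\in X$ such that, for all $y\in X$, the node of $x$ is an ancestor of the node of $y$ and $x\preceq y$. An instance $(\calC,q,\varphi)$ is locally hierarchical if $(S_\varphi,\preceq_\calC)$ is.
\end{definition}

\begin{example}
In this example, the formulas named $\psi$ are in \LTL. With two agents, the existence of a Nash equilibrium in a deterministic game is expressed by
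\[
\Dia{a,b}\big(((\Dia a\psi_a)\to\psi_a)\wedge((\Dia b\psi_b)\to\psi_b)\big).
\]
The three nodes are complete, and no bag has two elements. The link graph has no edge, so the instance is locally hierarchical for all observations. The same holds, for any number of agents, for the formula
\[
\Dia{\Agt}\bigwedge_{a}\Big(\psi_a\wedge\Rel{\Agt\setminus\{a\}}\Dia{\emptyset}\big(\psi_a\vee\textstyle\bigwedge_b\neg\psi_b\big)\Big),
\]
which expresses the existence of a doomsday equilibrium.

Now let $\Agt=\{a,b,c\}$. In $\Dia{a,b,c}\big((\neg\Dia b\psi)\wedge(\neg\Dia c\psi')\big)$, the first strategy of $a$ is linked to the first strategies of $b$ and $c$, and there is no other link. Suppose that $b$ and $c$ are incomparable. If $a\preceq b$ and $a\preceq c$, the condition holds. If $b\preceq a$ and $c\preceq a$, it fails, although each bag is totally ordered by $\preceq$.
\end{example}

We will use a reformulation of Definition~\ref{def-lh}. Given $(S,\preceq)$, fix a linear order $<$ on the variables such that $x<y$ in the following two cases: the node of $x$ has smaller depth than the node of $y$; or $x$ and $y$ have the same node, $x\preceq y$ and $y\not\preceq x$. A \emph{defect} is a simple path $z_0,\ldots,z_k$ in the link graph such that $z_0<z_i$ for all $i\geq1$, and $z_0\not\preceq z_k$.

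\begin{lemma}\label{lem-defect}
\begin{enumerate}
\item In a connected set, the node of the $<$-first variable is an ancestor of the nodes of all the variables of the set.
\item The pair $(S,\preceq)$ is locally hierarchical if, and only if, it has no defect. In particular, this property can be checked in polynomial time.
\item Let $z_0,\ldots,z_k$ be a shortest defect. Then $z_0\preceq z_i$ for all $i<k$, and the node of $z_k$ is an ancestor of the nodes of $z_1,\ldots,z_k$. If $z_0$ and $z_k$ have the same node, then $z_k\not\preceq z_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $e$ be the node of the first variable. The nodes of two linked variables lie on a common branch. So if the node of $z$ is a descendant of $e$, and $z'$ is a neighbour of $z$ in the set, then the node of $z'$ is an ancestor or a descendant of $e$. Its depth is at least that of $e$, so it is a descendant. We conclude by connectedness.

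(2) If there is no defect, then by (1) the first variable of a connected set is a least element. Conversely, assume that $(S,\preceq)$ is locally hierarchical. Let $z_0,\ldots,z_k$ be a path whose $<$-first variable is $z_0$, and let $z_j$ be a least element of this path. By (1), $z_0$ and $z_j$ have the same node. We have $z_j\preceq z_0$ but not $z_j<z_0$, so $z_0\preceq z_j$ by the choice of $<$. Hence $z_0\preceq z_k$. Finally, defects can be found by one graph search from each variable.

(3) The first claim holds by minimality. Let $z_j$ be the $<$-first of $z_1,\ldots,z_k$. If $j<k$, then $z_j,\ldots,z_k$ is not a defect, so $z_0\preceq z_j\preceq z_k$, a contradiction. Hence $j=k$, and (1) gives the second claim. The last one follows from $z_0<z_k$, $z_0\not\preceq z_k$ and the choice of $<$.
\end{proof}

\begin{remark}\label{rem-hier}
Suppose that the members of each quantified coalition are totally preordered by $\preceq$, and that $x\preceq y$ whenever the node of $x$ is a strict ancestor of the node of $y$. By Lemma~\ref{lem-defect}(1), the first variable of each connected set is then a least element. Thus the uniform instances of~\cite{LMS15} and the hierarchical instances of~\cite{BMM17} are locally hierarchical.
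\end{remark}

\subsection{Tree automata in a nutshell}

For finite sets $\Delta$ and $\Sigma$, a $\Sigma$-labeled \emph{$\Delta$-tree} is a map $\Delta^*\to\Sigma$. An \emph{automaton} is an alternating parity automaton on such trees. It has a finite set of states with priorities, an initial state $p_0$, and for each state $p$ and letter $\sigma$ a positive Boolean formula $\delta(p,\sigma)$, whose atoms are pairs of a direction and a state. Its \emph{acceptance game} on a tree starts at $(\varepsilon,p_0)$. At a position $(u,p)$, where $u$ has label $\sigma$, the two players resolve the disjunctions and the conjunctions of $\delta(p,\sigma)$ respectively. When they reach an atom $(d,p')$, the game moves to $(ud,p')$. The tree is accepted if the first player wins this parity game.

\begin{theorem}[\cite{Rab69,MS95,KVW00}]\label{thm-aut}
Automata recognize exactly the sets of trees definable in monadic second-order logic (MSO), and these include the sets definable in \CTLs. They are effectively closed under Boolean operations and under projection of the alphabet, and their emptiness is decidable. Each of these operations takes elementary time, as do the translations into automata of \CTLs{} formulas and of MSO sentences with a bounded number of quantifier alternations.
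\end{theorem}

\section{Model checking locally hierarchical instances}\label{sec-dec}

In this section, we fix a CGSO $\calC$, a scheme $S$ such that $(S,\preceq_\calC)$ is locally hierarchical, and a formula $\varphi$ conforming to $S$. We write $\preceq$ for $\preceq_\calC$. Each strategy operator occurring in $\varphi$ is associated with a node of $S$.

We represent strategies as labelings of the tree $Q^*$. An automaton cannot check that a labeling is constant on $\sim_a$-classes. We therefore only ask our automata to be correct on labelings that do represent strategies, and the difficulty lies in quantifying over such labelings.

Trees will also carry a guessed set of outcomes. For a finite set $\Gamma$, a \emph{marking} is a map $w$ that sends each $u\in Q^*$ either to $\bot$ or to a pair $(D,\gamma)$, with $D$ separated and $\gamma\in\Gamma$, such that $w(\varepsilon)\neq\bot$ and
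\[
w(uq)\neq\bot\quad\text{iff}\quad w(u)\text{ is a pair }(D,\gamma)\text{ with }q\in D.
\]
A word $u$ is \emph{marked} if $w(u)\neq\bot$. When all sets $D$ are singletons, a marking is just one branch labeled over $\Gamma$.

A \emph{valuation} $F$ of a set $V$ of variables gives to each $x\in V$ a strategy $F(x)$ for its agent. Valuations of subsets of $\ctx(e)$ are identified with contexts. We let $\enc(F,w)$ be the $Q$-tree
\[
u\mapsto\big((F(x)(u))_{x\in V},\,w(u)\big).
\]
A \emph{predicate over $V$} is a set $\Pi$ of pairs $(F,w)$. It is \emph{regular} if there is an automaton that, for every valuation $F$ and every marking $w$, accepts $\enc(F,w)$ exactly when $(F,w)\in\Pi$. Nothing is required on other trees. We also use predicates without a marking, for which $\enc(F)$ has $\bot$ as its last component everywhere.

Regular predicates are closed under Boolean operations and under adding unused arguments. They are also closed under $\exists w$, since being a marking is MSO-definable. These closure properties, and all those below, are effective. The next lemma shows that a best-informed variable can be quantified too, and that the presence of a marking does not interfere.

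\begin{lemma}\label{lem-elim}
Let $\Pi$ be a regular predicate over $V$, and let $x\in V$ satisfy $y\preceq x$ for all $y\in V$. Then $\exists x.\,\Pi$ is a regular predicate over $V\setminus\{x\}$.
\end{lemma}

\begin{proof}
Let $a$ be the agent of $x$, let $O=Q/{\sim_a}$, and let $h\colon Q^*\to O^*$ be the letter-by-letter quotient map. By assumption, $F(y)(u)$ depends only on $h(u)$, for each $y\in V$. Moreover, $h$ is injective on marked words, because it is injective on each separated set. We can thus define an $O$-tree $\overline{\enc}(F,w)$ as follows. Its $y$-component at $h(u)$ is $F(y)(u)$. Its last component is $w(u)$ at the image $h(u)$ of a marked word $u$, and $\bot$ at all other words. If there is no marking, the last component is always $\bot$ and the flag below can be ignored. We proceed in three steps.

\emph{From $Q$-trees to $O$-trees.} Let $\mathcal A$ be an automaton for $\Pi$, with transitions $\delta$. We define an automaton $\mathcal B$ on $O$-trees. Its states are the pairs $(p,\iota)$, where $p$ is a state of $\mathcal A$ and $\iota\in\{0,1\}$ is a flag. The initial state is $(p_0,1)$, and $(p,\iota)$ has the priority of $p$. To define the transition from $(p,\iota)$ on a letter $(\mu,c)$, let $c'=c$ if $\iota=1$, and $c'=\bot$ otherwise. Then take $\delta(p,(\mu,c'))$, and replace each atom $(q,p')$ with $(h(q),(p',\iota'))$, where $\iota'=1$ exactly when $c'$ is a pair $(D,\gamma)$ with $q\in D$.

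Map each position $(u,p)$ of the game of $\mathcal A$ on $\enc(F,w)$ to the position $(h(u),(p,\iota))$ of the game of $\mathcal B$ on $\overline{\enc}(F,w)$, where $\iota=1$ exactly when $u$ is marked. At this position, we have $c'=w(u)$. So the map preserves the initial position and the priorities, and it sends the formula played at each position, atom by atom, to the formula played at its image. The two games thus have the same unfolding. Hence $\mathcal B$ accepts $\overline{\enc}(F,w)$ if, and only if, $(F,w)\in\Pi$.

\emph{Projection.} Strategies for $a$ correspond exactly to maps $O^*\to M$. Projecting away the $x$-component therefore gives an automaton $\mathcal B'$ that, for valuations $F$ of $V\setminus\{x\}$, accepts $\overline{\enc}(F,w)$ if, and only if, $(F,w)\in\exists x.\,\Pi$.

\emph{Back to $Q$-trees.} For each possible last component $c$, choose a right inverse $\sigma_c\colon O\to Q$ of $h$. When $c=(D,\gamma)$, choose it so that $\sigma_c(h(q))=q$ for all $q\in D$. This is possible since $D$ is separated. Let $\mathcal A'$ be obtained from $\mathcal B'$ by replacing each direction $o$ with $\sigma_c(o)$ in the transitions on letters $(\mu,c)$.

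On $\enc(F,w)$, the automaton $\mathcal A'$ stays within the least set $W$ that contains $\varepsilon$ and is closed under $u\mapsto u\,\sigma_{w(u)}(o)$ for $o\in O$. The map $h$ is a bijection from $W$ to $O^*$, and $W$ contains all marked words. Consequently each $u\in W$ has the same label in $\enc(F,w)$ as $h(u)$ has in $\overline{\enc}(F,w)$. The games of $\mathcal A'$ and $\mathcal B'$ on these trees thus have isomorphic reachable parts, and $\mathcal A'$ is an automaton for $\exists x.\,\Pi$.
\end{proof}

We now quantify all the variables of a node. This is where Definition~\ref{def-lh} is used. The bookkeeping is that of vertex elimination in graphs~\cite{RTL76}.

\begin{lemma}\label{lem-block}
Let $e$ be a quantifier node, with set of variables $N$. Let $\Pi_1,\ldots,\Pi_r$ be regular predicates, possibly sharing one marking, each over a subset of $\ctx(e)$ that is a clique of the link graph. Then $\exists N.\,\bigwedge_j\Pi_j$ is a regular predicate over $\kept(e)$.
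\end{lemma}

\begin{proof}
We eliminate the variables of $N$ in decreasing order for $<$. Note that they are all larger than those of $\kept(e)$. When a set $Z\subseteq N$ has been eliminated, we maintain a list of regular predicates such that:
\begin{enumerate}
\item their conjunction is equivalent to $\exists Z.\,\bigwedge_j\Pi_j$;
\item any two variables of the same predicate are joined by a path whose inner vertices are in $Z$.
\end{enumerate}
Both properties hold initially, with $Z=\emptyset$.

Let $x$ be the next variable, and let $\Pi$ be the conjunction of those predicates of the list that have $x$ as a variable. If there are none, there is nothing to do. Let $y\neq x$ be a variable of $\Pi$. Then $y<x$, and by (2) some path leads from $y$ to $x$ through variables larger than $x$. This path is not a defect, so $y\preceq x$. By Lemma~\ref{lem-elim}, $\exists x.\,\Pi$ is regular, and we put it in the list in place of the conjuncts of $\Pi$. This preserves (1). It also preserves (2), since any two variables of $\exists x.\,\Pi$ are joined through $Z\cup\{x\}$.
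\end{proof}

Consider an occurrence $\theta=\Dia A\psi$ in $\varphi$, with node $e$. Its truth depends only on the current state and on the strategies in $\kept(e)$. For $q\in Q$, we let $[\theta]_q$ be the set of valuations $F$ of $\kept(e)$ such that $q,F\models\theta$.

\begin{proposition}\label{prop-reg}
If $e$ is not idle, then $[\theta]_q$ is regular for every $q\in Q$.
\end{proposition}

\begin{proof}
We use induction on $\theta$. Let $\theta_1,\ldots,\theta_k$ be the outermost quantified subformulas of $\psi$ whose nodes $e_1,\ldots,e_k$ are not idle, and let $V_i=\kept(e_i)$. The nodes strictly between $e$ and $e_i$ have no variables, so $V_i\subseteq\ctx(e)$. Also $V_i\subseteq\bag(e_i)$, so $V_i$ is a clique.

Let $\psi^\circ$ be the \CTLs{} path formula obtained from $\psi$ by replacing each $\theta_i$ with a fresh proposition $r_i$, erasing the remaining releases, and replacing the remaining quantifiers, which are idle, with the path quantifier $\All$.

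For $u\in Q^*$, let $\st(u)$ be the last letter of $qu$. For a valuation $F$ of $\ctx(e)$, let $\mathcal T(F)$ be the tree of the words $u$ such that $qu$ is a prefix of an outcome of $F$. We label $u$ with $\ell(\st(u))$, and with each $r_i$ such that
\begin{equation}\label{eq-ri}
(F|_{V_i})^u\in[\theta_i]_{\st(u)}.
\end{equation}
If $e'$ is the node of one of the replaced idle quantifiers, then $\ctx(e')\subseteq\ctx(e)$ and $e'$ is complete, so $\ctx(e')=\ctx(e)$. Evaluated at $u$, such a quantifier therefore ranges exactly over the branches of $\mathcal T(F)$ from $u$. It follows that all outcomes of $F$ from $q$ satisfy $\psi$ if, and only if, $\mathcal T(F)\models\All\psi^\circ$. Writing $N$ for the set of variables of $e$, we get
\[
[\theta]_q=\exists N.\ \big(\mathcal T(F)\models\All\psi^\circ\big).
\]
Condition~\eqref{eq-ri} is expressed by an MSO formula with free variable $u$. Indeed, the $V_i$-components of the subtree of $\enc(F)$ at $u$ form the encoding of $(F|_{V_i})^u$, and the induction hypothesis applies to it.

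\emph{Case 1: $e$ is incomplete.} The tree $\mathcal T(F)$ and its labeling are MSO-definable in $\enc(F)$. So $\mathcal T(F)\models\All\psi^\circ$ is a regular predicate over $\ctx(e)$. This set equals $\bag(e)$, hence is a clique, and Lemma~\ref{lem-block} applies.

\emph{Case 2: $e$ is complete.} Now $\ctx(e)$ need not be a clique, and we guess $\mathcal T(F)$ instead. Take $\Gamma=M^{\Agt}\times2^{\{1,\ldots,k\}}$, and write $w(u)=(D_u,(m_u,I_u))$ for marked $u$. Consider the following predicates.
\begin{itemize}
\item $\Pi_{\mathrm{edge}}$: every marked $u$ satisfies $D_u=\Edg(\st(u),m_u)$.
\item $\Pi_x$, for $x\in\ctx(e)$ with agent $a$: every marked $u$ satisfies $m_u[a]=F(x)(u)$.
\item $\Pi_i$, for $1\leq i\leq k$: for every marked $u$, we have $i\in I_u$ exactly when~\eqref{eq-ri} holds.
\item $\Pi_{\mathrm{goal}}$: the tree of marked words, with labels $\ell(\st(u))\cup\{r_i\mid i\in I_u\}$, satisfies $\All\psi^\circ$.
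\end{itemize}
They are regular, and their sets of variables are $\emptyset$, $\{x\}$, $V_i$ and $\emptyset$, which are cliques.

Since $F$ gives a strategy to every agent, an induction on $|u|$ shows that exactly one marking satisfies the predicates of the first three items. Its labeled tree of marked words is $\mathcal T(F)$. So $\mathcal T(F)\models\All\psi^\circ$ if, and only if, some marking satisfies all the predicates. Exchanging two existential quantifiers, we obtain
\[
[\theta]_q=\exists w.\ \exists N.\ \Big(\Pi_{\mathrm{edge}}\wedge\Pi_{\mathrm{goal}}\wedge\bigwedge_{x\in\ctx(e)}\Pi_x\wedge\bigwedge_{1\leq i\leq k}\Pi_i\Big).
\]
This is regular by Lemma~\ref{lem-block} and closure under $\exists w$.
\end{proof}

\begin{theorem}\label{thm-dec}
Given a CGSO $\calC$, a state $q$, a scheme $S$ such that $(S,\preceq_\calC)$ is locally hierarchical, and an \ATLsc{} state formula $\varphi$ conforming to $S$, one can decide whether $\calC,q\models\varphi$. The problem is in \Tower.
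\end{theorem}

\begin{proof}
Releases have no effect on the empty context. So $\varphi$ amounts to a Boolean combination of atomic propositions and of its outermost quantified subformulas $\theta$. The node $e$ of such a formula has $\kept(e)=\emptyset$, and is not idle since $\Agt\neq\emptyset$. Proposition~\ref{prop-reg} gives an automaton for $[\theta]_q$, and it remains to test whether it accepts the constant tree that encodes the empty valuation.

Each step of the construction is either an application of Lemma~\ref{lem-elim}, or an MSO definition with a bounded number of alternations in terms of a \CTLs{} formula and of automata already built. By Theorem~\ref{thm-aut}, each step costs a bounded number of exponentials. There are polynomially many steps, so the running time is bounded by a tower of exponentials of polynomial height. This is within the class \Tower{} of~\cite{Sch16}.
\end{proof}

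Taking $S=S_\varphi$, and using the lower bound of Theorem~\ref{thm-two} below, we get:

\begin{corollary}\label{cor-lh}
\ATLsc{} model checking is decidable, and \Tower-complete, on locally hierarchical instances.
\end{corollary}

\section{Restriction to two agents or to a common signal}

We now give two classes of non-uniform games on which \emph{every} formula can be checked. Hierarchical instances give nothing of this kind: a formula that nests $\Dia a$ in $\Dia b$ and $\Dia b$ in $\Dia a$ is hierarchical only if ${\sim_a}={\sim_b}$.

\begin{theorem}\label{thm-two}
\ATLsc{} model checking over CGSOs with two agents and arbitrary observations is decidable, and \Tower-complete.
\end{theorem}

\begin{proof}
Every bag misses an agent, so it has at most one variable. The link graph has no edge, and Theorem~\ref{thm-dec} applies with $S=S_\varphi$.

For the lower bound, we use sentences $\mathsf Q_1p_1\cdots\mathsf Q_kp_k.\,\psi$, where $k\geq2$, each $\mathsf Q_i$ is $\exists$ or $\forall$, the propositions $p_i$ range over subsets of $\mathbb N$, and $\psi$ is in \LTL. They capture the monadic second-order theory of one successor, and deciding their truth is \Tower-hard under elementary reductions~\cite{Sto74,SVW87,Sch16}.

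Take two agents $a_0$ and $a_1$ for whom all states are equivalent. Let $M=2^{\{p_1,\ldots,p_k\}}$ and $Q=M^2$, and let the next state be the pair of moves just played. A proposition $p_j^d$ tells whether $p_j$ belongs to the last move of $a_d$. Strategies are then infinite words over $M$. Write $d(i)=i\bmod2$ and $\mathit{copy}_i=\X\G\bigwedge_{j<i}(p_j^0\leftrightarrow p_j^1)$. Let $\theta_{k+1}$ be $\X\psi$ with each $p_j$ replaced by $p_j^{d(k)}$, and for $i\leq k$ let
\[
\theta_i=\begin{cases}
\Dia{a_{d(i)}}(\mathit{copy}_i\wedge\theta_{i+1})&\text{if }\mathsf Q_i=\exists,\\
\neg\Dia{a_{d(i)}}(\mathit{copy}_i\wedge\neg\theta_{i+1})&\text{if }\mathsf Q_i=\forall.
\end{cases}
\]
For $i\geq2$, the formula $\mathit{copy}_i$ forces the new word to agree with the word of $a_{d(i-1)}$ on $p_1,\ldots,p_{i-1}$, and it leaves $p_i$ free. By downward induction, $\theta_i$ holds exactly when $\mathsf Q_ip_i\cdots\mathsf Q_kp_k.\,\psi$ holds for the values of $p_1,\ldots,p_{i-1}$ in the word of $a_{d(i-1)}$. Hence $\theta_1$ holds exactly when the sentence is true. The reduction takes exponential time.
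\end{proof}

The second class has any number of agents. They receive a common signal, and each of them also sees its own moves. Given a CGSO $\calC$, let $\calC^+$ be the CGSO with states $Q\times M^{\Agt}$, labeling $\ell^+(q,m)=\ell(q)$ and table $\Edg^+((q,m),m')=\Edg(q,m')\times\{m'\}$, in which
\[
(q,m)\sim^+_a(q',m')\quad\text{iff}\quad q\sim_aq'\text{ and }m[a]=m'[a].
\]
If $|M|\geq2$, the observations in $\calC^+$ are pairwise incomparable. It is well known that seeing one's own moves does not help to win, although it can affect properties expressible in Strategy Logic~\cite[Section~2.5]{BMMRV21}. It never affects \ATLsc, because a strategy stays in the context only along its own outcomes.

\begin{proposition}\label{prop-own}
For every state formula $\varphi$, we have $\calC^+,(q,m)\models\varphi$ if, and only if, $\calC,q\models\varphi$. In particular, \ATLsc{} model checking is decidable over the games $\calC^+$ with $\calC$ uniform.
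\end{proposition}

\begin{proof}
For a strategy $f$ of $a$ in $\calC^+$, define $f^-$ by induction on $n$:
\[
f^-(q_1\cdots q_n)=f\big((q_1,m_1)\cdots(q_n,m_n)\big),\quad\text{where }m_j[a]=f^-(q_1\cdots q_{j-1}).
\]
The other components of the vectors $m_j$ are irrelevant, and $f^-$ is a strategy for $a$ in $\calC$. Every strategy for $a$ in $\calC$ is obtained in this way, from a strategy that ignores the moves. For a context $F$ in $\calC^+$, the projections of its outcomes from $(q,m)$ are exactly the outcomes of $F^-$ from $q$. Moreover, if $(q,m)u$ is a prefix of an outcome of $F$ and $v$ is the projection of $u$, then $(F^u)^-=(F^-)^v$. With these three facts, an induction on $\varphi$ shows that $(q,m),F\models\varphi$ if, and only if, $q,F^-\models\varphi$. The last claim follows from Remark~\ref{rem-hier} and Corollary~\ref{cor-lh}.
\end{proof}

\section{Undecidability without local hierarchy}

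In this section, we prove that every defect leads to undecidability. We reduce from the following tiling problem, which is undecidable by Berger's theorem~\cite{Ber66} and compactness. Given a finite non-empty set $T$ and relations $R_h,R_v\subseteq T^2$, is there a map $\Theta\colon\mathbb N^2\to T$ such that $(\Theta(i,j),\Theta(i+1,j))\in R_h$ and $(\Theta(i,j),\Theta(i,j+1))\in R_v$ for all $i,j$?

The first strategy of the defect will describe a tiling, the intermediate ones will copy it, and the last one will compare consecutive columns. Different links may leave different agents without a strategy, so we build a game in which any such agent can act as the environment.

\begin{theorem}\label{thm-undec}
Let $S$ be a scheme and $\preceq$ a preorder on $\Agt$ such that $(S,\preceq)$ is not locally hierarchical. Then model checking formulas that conform to $S$ over deterministic CGSOs that respect $\preceq$ is undecidable.
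\end{theorem}

\begin{proof}
Let $z_0,\ldots,z_k$ be a shortest defect, and let $c_i$ be the agent of $z_i$. Write $x=z_0$, $y=z_k$, $a=c_0$, $b=c_k$ and $c=c_{k-1}$, and let $e_x$ and $e_y$ be the nodes of $x$ and $y$. By Lemma~\ref{lem-defect}, we have $a\not\preceq b$ and $a\preceq c_i$ for $i<k$, and one of the following holds:
\begin{itemize}
\item[(A)] $e_x=e_y$ and $b\not\preceq a$;
\item[(B)] $e_x$ is a strict ancestor of $e_y$.
\end{itemize}
For $1\leq i\leq k$, choose a node $e_i$ whose bag contains $z_{i-1}$ and $z_i$. It is a descendant of the node of $z_i$, hence of $e_y$. Fix an instance $(T,R_h,R_v)$ of the tiling problem.

\medskip\noindent\emph{The game.} Let $M=\{0,1\}^2\times T$ and $Q=\{0,1\}^2\times T^{\Agt}$. From any state, the next state stores the tile played by each agent, and the sum modulo $2$ of the pairs of bits played by all agents. We call this sum $(\bs,\bt)$ the \emph{input} of the state. An agent $d$ observes $\bt$ if $a\preceq d$, observes $\bs$ if $b\preceq d$, and observes nothing else. The game is deterministic and respects $\preceq$. Agent $b$ does not observe $\bt$, and in case (A) agent $a$ does not observe $\bs$. The atomic propositions are $\bs$, $\bt$, and $\tau_d$ for $\tau\in T$ and $d\in\Agt$, which says that the tile stored for $d$ is $\tau$. We start from a state $q_0$ with input $0=(0,0)$.

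A strategy $f$ depends only on inputs. We write $f[v]$ for the tile it plays after the input word $v$, and call $v\mapsto f[v]$ its \emph{tile function}. We use two facts about a context $F$ that misses some agent.
\begin{itemize}
\item[(F1)] Every infinite input word $v_1v_2\cdots$ occurs at positions $1,2,\ldots$ of some outcome of $F$, since a missing agent controls the sum. On such an outcome, the tile stored at position $n+1$ for an agent with strategy $f$ is $f[v_1\cdots v_n]$.
\item[(F2)] If $A$ is the set of missing agents and $\chi$ is in \LTL, then $q,F\models\neg\Dia A\neg\chi$ if, and only if, all outcomes of $F$ from $q$ satisfy $\chi$. Indeed, each outcome of $F$ is the unique outcome of an extension of $F$ with strategies that depend only on time.
\end{itemize}

\medskip\noindent\emph{The constraints.} We attach an \LTL{} formula $\chi_i$ to each $e_i$. For $i<k$, let
\[
\chi_i=\X\G\bigwedge_{\tau\in T}(\tau_{c_{i-1}}\leftrightarrow\tau_{c_i}).
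\]
For the last link, let $\mathit{zero}=\neg\bs\wedge\neg\bt$ and $\mathit{pulse}=\bt\wedge\X\G\neg\bt$, and let
\begin{align*}
\chi={}&\Big(\X\mathit{pulse}\to\X\X\G\Big(\bigwedge_{\tau\in T}(\tau_b\leftrightarrow\tau_c)\wedge\bigvee_{(\tau,\tau')\in R_v}(\tau_b\wedge\X\tau'_b)\Big)\Big)\\
&\wedge\Big(\X(\neg\bt\wedge\X\mathit{pulse})\to\X\X\G\bigvee_{(\tau,\tau')\in R_h}(\tau_b\wedge\X\tau'_c)\Big),\\[1mm]
\chi_k={}&\begin{cases}
\neg\big(\mathit{zero}\U(\mathit{zero}\wedge\X(\bs\wedge\X\G\neg\bs)\wedge\neg\chi)\big)&\text{in case (A),}\\
(\X\G\neg\bs)\to\chi&\text{in case (B).}
\end{cases}
\end{align*}
A valuation \emph{meets constraint $i$ at $q$} if all outcomes from $q$ of its restriction to $\bag(e_i)$ satisfy $\chi_i$. Since $\bag(e_i)$ misses an agent, (F1) shows that, for a given $q$, this depends only on the tile functions of $z_{i-1}$ and $z_i$. For $i<k$, it means that these two functions are equal.

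\medskip\noindent\emph{The formula.} Let $S'$ be the set of ancestors of $e_1,\ldots,e_k$. It is a tree, which does not branch above $e_y$. For $e\in S'$, we define, from the leaves upwards,
\begin{align*}
\Psi_e&=\bigwedge_{e'\text{ child of $e$ in }S'}\Phi_{e'}\ \wedge\bigwedge_{i\,:\,e_i=e,\ e\text{ incomplete}}\chi_i,\\[1mm]
\Phi_e&=\begin{cases}
\Rel A\Psi_e&\text{if $e$ is labeled }\Rel A,\\[1mm]
(\Dia A\Psi_e)\wedge\displaystyle\bigwedge_{i\,:\,e_i=e,\ e\text{ complete}}\neg\Dia A\neg\chi_i&\text{if $e$ is labeled }\Dia A.
\end{cases}
\end{align*}
There is one exception. In case (B), the node $e_x$ is none of the $e_i$, and it has a single child $e^*$ in $S'$. We then set
\[
\Psi_{e_x}=\begin{cases}
(\G\mathit{zero})\to\G\Phi_{e^*}&\text{if $e_x$ is incomplete,}\\
(\G\mathit{zero})\wedge\G\Phi_{e^*}&\text{if $e_x$ is complete.}
\end{cases}
\]
Let $\Phi$ be the formula $\Phi_e$ of the root of $S'$. It conforms to $S$.

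Let $e$ be any node of $S'$ in case (A), or a descendant of $e^*$ in $S'$ in case (B). We claim that $\Phi_e$ holds at $q$ under a valuation of $\kept(e)$ if, and only if, this valuation extends to the variables of the subtree of $e$ in $S'$ so as to meet, at $q$, every constraint $i$ with $e_i$ in this subtree. This follows by induction from the leaves. The formulas $\Phi_{e'}$ are state formulas evaluated at position $0$, and distinct subtrees have disjoint variables. If $e_i$ is incomplete, its quantifier ranges over the outcomes of $\ctx(e_i)=\bag(e_i)$. If $e_i$ is complete, we apply (F2) to $\kept(e_i)=\bag(e_i)$.

Constraints $1,\ldots,k-1$ force $z_{k-1}$ to have the tile function of $x$. They can always be met, since a strategy for $a$ is also a strategy for each $c_i$ with $i<k$. So we only have to read constraint $k$, with the tile function of $x$ used for agent $c$.

\medskip\noindent\emph{Correctness.} Let $f$ be the strategy of $x$. For $i,j\geq0$, let $K_i(j)=f[v]$, where $v$ has length $i+1+j$, has $\bs=0$ everywhere, and has $\bt=1$ exactly at position $i+1$. We say that $L\colon\mathbb N\to T$ \emph{validates column $i$} if, for all $j$,
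\[
L(j)=K_i(j),\qquad(L(j),L(j+1))\in R_v,\qquad(L(j),K_{i+1}(j))\in R_h.
\]
If every column is validated by some sequence, then $(i,j)\mapsto K_i(j)$ is a tiling. Conversely, for every tiling $\Theta$ there is a strategy $f$ with $K_i(j)=\Theta(i,j)$, because $a$ observes $\bt$.

In case (A), let $g$ be the strategy of $y$. Let $L_i(j)=g[v]$, where $v$ has length $i+1+j$, has $\bt=0$ everywhere, and has $\bs=1$ exactly at position $i+1$. Evaluated from $q_0$, the formula $\chi_k$ only constrains outcomes on which, for some $i\geq0$ and $\eta\in\{0,1\}$, the bit $\bs$ is set exactly at position $i+1$ and $\bt$ exactly at position $i+1+\eta$. Recall that $a$ does not observe $\bs$ and $b$ does not observe $\bt$. So on such an outcome, position $i+2+j$ stores $L_i(j)$ for $b$, and position $i+2+\eta+j$ stores $K_{i+\eta}(j)$ for $c$. Constraint $k$ thus says exactly that $L_i$ validates column $i$, for all $i$. Hence $\Phi$ implies that a tiling exists. Conversely, given a tiling $\Theta$, we choose $f$ as above and $g$ with $L_i(j)=\Theta(i,j)$, which is possible because $b$ observes $\bs$.

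In case (B), $\Phi$ holds at $q_0$ if, and only if, all outcomes of some valuation of $\ctx(e_x)$ satisfy $\Psi_{e_x}$. Consider position $i$ of an outcome whose inputs are all $0$. There, the strategy of $x$ has tile function $v\mapsto f[0^iv]$, and $\Phi_{e^*}$ chooses a new strategy $g$ for $y$. Let $L(j)=g[0^{j+1}]$. Every sequence $L$ arises from some $g$. We count positions from this point. The formula $\chi_k$ only constrains outcomes on which $\bs$ is never set and $\bt$ is set exactly at position $1+\eta$, with $\eta\in\{0,1\}$. On these, position $2+j$ stores $L(j)$ for $b$, since $b$ does not observe $\bt$, and position $2+\eta+j$ stores $K_{i+\eta}(j)$ for $c$. So $\Phi_{e^*}$ holds at position $i$ exactly when some sequence validates column $i$.

If $\Phi$ holds, then some outcome has all inputs $0$ and satisfies $\G\Phi_{e^*}$. This follows from (F1) if $e_x$ is incomplete, and from the conjunct $\G\mathit{zero}$ otherwise. So all columns are validated, and a tiling exists. Conversely, given a tiling, we choose $f$ as above, and let all strategies in $\ctx(e_x)$ always play the bits $(0,0)$. Every outcome with all inputs $0$ then satisfies $\G\Phi_{e^*}$, and if $e_x$ is complete, the unique outcome is of this kind.

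In both cases, $\Phi$ holds at $q_0$ if, and only if, a tiling exists.
\end{proof}

Theorems~\ref{thm-dec} and~\ref{thm-undec} together give the announced classification.

\begin{corollary}\label{cor-dich}
Let $\preceq$ be a preorder on $\Agt$.
\begin{enumerate}
\item For every scheme $S$, model checking formulas conforming to $S$ over CGSOs respecting $\preceq$ is decidable if, and only if, $(S,\preceq)$ is locally hierarchical.
\item Model checking the whole of \ATLsc{} over CGSOs respecting $\preceq$ is decidable if, and only if, $|\Agt|\leq2$ or $a\preceq b$ for all agents $a$ and $b$.
\end{enumerate}
Both statements also hold for deterministic CGSOs.
\end{corollary}

\begin{proof}
If $\calC$ respects $\preceq$ and $(S,\preceq)$ is locally hierarchical, then so is $(S,\preceq_\calC)$. With the two theorems, this gives (1). In the two positive cases of (2), every scheme is locally hierarchical, because the link graph has no edge or by Remark~\ref{rem-hier}, and Theorem~\ref{thm-dec} applies with $S=S_\varphi$. Otherwise, there are at least three agents and $a\not\preceq b$ for some $a$ and $b$. Take the scheme with root $\Dia a$ and one child $\Dia b$. The child is incomplete, so the two variables are linked, and they have no least element.
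\end{proof}

In particular, on three-agent games whose observations are totally ordered but not uniform, two nested quantifiers already make model checking undecidable.

\begin{remark}
Corollary~\ref{cor-dich} classifies schemes and preorders, and not individual games or formulas. An undecidable case may have decidable subcases, obtained by restricting the transition table as in~\cite{BLMR17,BMV18}, or the temporal part of the formula as in~\cite{CD14}.
\end{remark}

\section{Conclusion}

We have shown that, as far as the nesting of operators and the order between observations are concerned, local hierarchy is the exact condition for the decidability of \ATLsc{} model checking under partial observation. With two agents and no hidden environment, it always holds. Our algorithm relies on the fact that \ATLsc{} cannot name a strategy and bind it again later, and we do not claim these results for Strategy Logic. The precise complexity of each decidable scheme remains to be determined.

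\end{document}
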